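\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=0.8]{geometry}
\usepackage[parfill]{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\E}{\mathbb{E}}

\title{Nonlinear Acceleration of Nonexpansive Maps with Few Slow Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On linear fixed-point problems, Anderson acceleration and Krylov methods are barely slowed down by a few eigenvalues close to one. We show that this property can be obtained globally for nonlinear maps. Let $g$ be nonexpansive in the Euclidean norm, with a fixed point within a known distance $D$ of the starting point. Assume that, at almost every point, the symmetric part of its Jacobian has at most $k$ eigenvalues above $1-\mu$. The corresponding eigenvectors are unknown and may change with the point. We give a deterministic algorithm that reaches a residual $\eps D$ with
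\[
O\big(k^2\mu^{-1}\log^8(k/(\mu\eps))\big)
\]
evaluations of $g$, in any dimension. It needs no smoothness, symmetry or objective function. Without the spectral assumption, order $1/\eps$ evaluations are necessary in high dimension. For $(1-\kappa)$-contractions that satisfy the assumption, the rate is linear and depends only polylogarithmically on $1/\kappa$. For small $\eps$, the bound is optimal up to a factor $k$ and logarithms among methods that combine past residuals.
\end{abstract}

\section{Introduction}

Let $g:\mathbb R^d\to\mathbb R^d$ be a map that we can only evaluate. We look for a solution of
\[
x^*=g(x^*).
\]
When $g$ is a contraction with factor $1-\kappa$, the iteration $x_{i+1}=g(x_i)$ gains one digit in about $1/\kappa$ steps. Nonlinear acceleration methods, starting with \cite{anderson}, try to do better by combining past evaluations.

Scieur \cite{scieur} places Anderson acceleration, multi-secant quasi-Newton updates and Krylov methods in one family, called Generalized Nonlinear Acceleration (GNA). Suppose that $g$ is affine, with Jacobian $0\preceq G\preceq(1-\kappa)I$ and initial residual $r_0$. In the Euclidean norm, Theorem 4.1 of that paper bounds the residual of GNA by a multiple of
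\begin{equation}\label{eq:poly}
\min\{\|p(G)r_0\| : \deg p\le N,\ p(1)=1\}.
\end{equation}
This bound explains why such methods can be much faster than any scheme tuned to $\kappa$. Assume that only $k$ eigenvalues of $G$ exceed $1-\mu$, where $\mu\gg\kappa$. We call them \emph{slow modes}. Placing a root of $p$ on each of them, and the other roots at zero, reduces \eqref{eq:poly} to $\eps\|r_0\|$ with
\begin{equation}\label{eq:linear}
N=O\big(\mu^{-1}(k\log(1/\kappa)+\log(1/\eps))\big).
\end{equation}
The condition number now appears only in a logarithm. This effect is classical for Krylov methods \cite{axelsson,campbell}.

The speed of acceleration for nonlinear $g$ is left open in \cite{scieur}. The argument above has no direct nonlinear version. Residuals are no longer polynomials in a matrix, and a direction that is slow at one point may be fast at another. Over the whole space, the slow directions can span $\mathbb R^d$ even when $k=1$.

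The known global rates do not use the number of slow modes. For nonexpansive maps, the Halpern iteration needs $O(1/\eps)$ evaluations \cite{lieder}, which is optimal in high dimension \cite{parkryu}. Cutting-plane methods need $O(d\log(1/\eps))$ evaluations \cite{hks}, so they pay for every coordinate.

\textbf{Contributions.} We prove a global nonlinear counterpart of \eqref{eq:linear}. For every nonexpansive map with at most $k$ slow modes at almost every point, our algorithm needs $k^2/\mu$ evaluations up to logarithmic factors (Theorem~\ref{thm:main}). To our knowledge, no dimension-free bound better than $O(1/\eps)$ had been published for this class, even for $k=1$. The algorithm tolerates evaluation errors of inverse polynomial size, and a variant has polynomial arithmetic cost.

The proof has two parts. First, a count of eigenvalues at each point limits the shape of any simplex on which the residuals nearly balance. Second, a nonlinear power iteration with doubling radius keeps producing vertices of such a simplex until the problem is solved.

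These results concern a new algorithm, and we make no claim about Anderson acceleration itself. The constants and the powers of the logarithm are large, and we report no experiments.

\textbf{Paper Organization.} Section~\ref{sec:algo} presents the algorithm and Section~\ref{sec:cost} the cost of one step. Section~\ref{sec:rate} gives the rates, and Section~\ref{sec:links} relates them to earlier work. The longer proofs are in Appendix~\ref{sec:proofs}.

\subsection{Notations and Assumptions}

Norms are Euclidean, and $O(\cdot)$ hides only universal constants. A Lipschitz map is differentiable almost everywhere, and we write $G(x)$ for the Jacobian of $g$. We fix a starting point $y_0$, an integer $k\ge1$ and a number $\mu\in(0,1]$.
\begin{itemize}
\item[(A1)] $\|g(x)-g(y)\|\le\|x-y\|$ for all $x,y$, and $g$ has a fixed point $x^*$ with $\|x^*-y_0\|\le D$.
\item[(A2)] For almost every $x$, the matrix $\frac12(G(x)+G(x)^T)$ has at most $k$ eigenvalues larger than $1-\mu$.
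\end{itemize}
Assumption (A2) holds if $G(x)$ has at most $k$ singular values larger than $1-\mu$. Here are two examples.
\begin{itemize}
\item Let $g(x)=h_2(Ah_1(x))$, where $h_1,h_2$ are arbitrary nonexpansive maps, $\|A\|\le1$ and $\sigma_{k+1}(A)\le1-\mu$. Then $\|G(x)v\|\le\|Ah_1'(x)v\|$ almost everywhere, so (A2) holds. One such linear stage is enough in any chain of projections, proximal steps or nonexpansive network layers.
\item Let $g(x)=\min\{(\|x\|-1)_+,1\}\,x/\|x\|$, with $g(0)=0$. Then (A2) holds with $k=1$ and $\mu=1/2$. For $1<\|x\|<2$ the slow direction is $x$, so every direction is slow somewhere.
\end{itemize}

\subsection{Residual and Normalization}

The residual is $r(x)=g(x)-x$. Expanding the square in (A1) gives
\begin{equation}\label{eq:mono}
\ip{r(x)-r(y)}{y-x}\ge\tfrac12\|r(x)-r(y)\|^2\ge0 .
\end{equation}
After a translation and a scaling, $y_0=0$ and $D=1$. We call $g$ \emph{normalized} if, in addition, it takes its values in the unit ball. This can always be arranged.

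\begin{proposition}\label{prop:normal}
Let $g$ satisfy (A1) and (A2) with $y_0=0$ and $D=1$, and let $\Pi$ be the projection onto the unit ball. Then $\Pi\circ g$ satisfies (A1), and (A2) with $\mu/2$ in place of $\mu$. If $0<\eps\le1$ and $\|\Pi(g(x))-x\|\le\eps^2/16$, then $\|r(x)\|\le\eps$.
\end{proposition}
See Appendix~\ref{app:normal} for the proof.

\section{Nonlinear Deflation}\label{sec:algo}

Let $g$ be normalized. The algorithm keeps a subspace $V$ spanned by past points, and $Q$ denotes the orthogonal projector onto $V^\perp$. Fix $0<\eta\le\lambda\le1/4$. Given $b\in V^\perp$ with $\|b\|\le2$, a \emph{probe} of $(V,b)$ is any point $x$ such that
\begin{equation}\label{eq:probe}
\|r(x)-\lambda(Qx-b)\|\le\eta .
\end{equation}
A probe solves the fixed-point equation along $V$, while its other coordinates are pulled weakly towards $b$. Since $\|(I+\lambda Q)x\|\le\|g(x)\|+\lambda\|b\|+\eta$, every probe satisfies $\|x\|\le2$.

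\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
\textbf{Algorithm 1: Nonlinear Deflation}

\textbf{Data:} a normalized map $g$. \quad \textbf{Parameters:} $\eps\in(0,1)$ and $\lambda\in(0,1/4]$.

Set $L=\lfloor\log_2(1/\eps)\rfloor+1$, \ $\rho_l=2^l\eps$, \ $\eta=\lambda\eps^2/32$ and $V_1=\{0\}$.

For rounds $t=1,2,\dots$, let $Q_t$ be the projector onto $V_t^\perp$ and set $b_{t,0}=0$.
\begin{enumerate}
\item For $l=0,\dots,L$:
\begin{enumerate}
\item Compute a probe $x_{t,l}$ of $(V_t,b_{t,l})$, and set $p_{t,l}=Q_tx_{t,l}$.
\item If $l=0$ and $\|p_{t,0}\|\le3\eps$, return $x_{t,0}$.
\item With the convention $0/0=0$, set
\[
b_{t,l+1}=\rho_{l+1}\frac{a}{\|a\|},\qquad
a=\begin{cases}p_{t,l}&\text{if }\|p_{t,l}\|<\|b_{t,l}\|/4,\\
p_{t,l}-b_{t,l}&\text{otherwise.}\end{cases}
\]
\end{enumerate}
\item Set $V_{t+1}=V_t+\operatorname{span}\{x_{t,1},\dots,x_{t,L}\}$.
\end{enumerate}
\end{minipage}}
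\end{center}

We have $1<\rho_L\le2$, so all probes have $\|b\|\le2$. By \eqref{eq:probe}, the returned point has residual at most $3\lambda\eps+\eta\le\eps$, whatever the value of $\lambda$.

Step (c) has a simple meaning. If the probe stays close to $V_t$, then $b$ was mostly a fast direction, and we amplify the part that survived. Otherwise we follow the residual of the probe. In both cases the radius doubles.

\section{Computational Complexity of a Probe}\label{sec:cost}

Equation \eqref{eq:probe} can be badly conditioned only along the known subspace $V$. Its cost therefore does not depend on (A2).

\begin{proposition}\label{prop:probe}
Let $g$ be nonexpansive and normalized, and let $m=\dim V$. Suppose that each evaluation of $g$ has an error of norm at most $\lambda\eta^2/2000$. A probe can be computed deterministically
\begin{enumerate}
\item[(i)] with $O\big((m\log(1/\eta)+\lambda^{-1})\log(1/\eta)\big)$ evaluations, or
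\item[(ii)] with $O\big((m+1)^2\lambda^{-1}\log^2(1/\eta)\big)$ evaluations, and $O(d(m+1))$ times as many arithmetic operations, given an orthonormal basis of $V$.
\end{enumerate}
\end{proposition}
The proof is in Appendix~\ref{app:probe}. Method (i) uses centers of gravity, and we do not bound its arithmetic cost. Method (ii) uses only the fixed-point iteration on $V^\perp$ and the ellipsoid method on $V$.

\section{Rate of Convergence}\label{sec:rate}

\subsection{From Local Spectra to Global Geometry}

The next proposition replaces the polynomial in \eqref{eq:poly}. It is the only step of the convergence proof that uses (A2).

\begin{proposition}\label{prop:simplex}
Let $g$ be nonexpansive and satisfy (A2). Let $x_0,\dots,x_n$ be points such that
\[
\ip{r(x_i)}{x_j-x_i}\le\delta\qquad\text{for all }i,j.
\]
Suppose that each $x_i$ with $i\ge1$ is at distance at most $H$ from $x_0$, and at least $h>0$ from the affine hull of $x_0,\dots,x_{i-1}$. If $n\ge2k$ and $n-k\ge2k\log_2(H/h)$, then
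\[
\delta\ge\frac{\mu h^2}{1024\,n}.
\]
\end{proposition}
See Appendix~\ref{app:simplex} for the proof, which integrates a trace of the Jacobian over part of the simplex. The lower bound on this trace does not depend on which $k$ directions are slow. This is why they may rotate freely.

\subsection{Number of Rounds}

To apply Proposition~\ref{prop:simplex}, we must control each residual against both earlier and later points. Earlier points are easy, since the residual of a probe is almost orthogonal to them. Later points are not yet known when the probe is computed. The doubling in step (c) handles them: in every round, one of the $L$ probes is controlled against all later probes of the same radius. The algorithm does not need to know which one.

\begin{proposition}\label{prop:round}
Let $g$ be normalized and satisfy (A1). Suppose that Algorithm~1 completes rounds $1,\dots,T$ without returning. For every $t\le T$, there is a level $l\in\{1,\dots,L\}$ such that
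\[
\operatorname{dist}(x_{t,l},V_t)\ge\rho_l/4
\qquad\text{and}\qquad
\ip{r(x_{t,l})}{x_{s,l}-x_{t,l}}\le3\lambda\rho_l^2\quad\text{for all }s\le T.
\]
\end{proposition}
The proof is in Appendix~\ref{app:round}. Together, the two propositions bound the number of rounds.

\begin{theorem}\label{thm:rounds}
Let $g$ be normalized and satisfy (A1) and (A2). Set $n=k(2L+7)$. If $\lambda\le2^{-16}\mu/n$, then Algorithm~1 returns a point with residual at most $\eps$ within $nL+1$ rounds.
\end{theorem}
\begin{proof}
Otherwise it completes $nL+1$ rounds, and Proposition~\ref{prop:round} assigns the same level $l$ to $n+1$ of them. Take the corresponding probes in order of time. The probe of round $t$ is at distance at least $h=\rho_l/4\ge\eps/2$ from $V_t$, which contains the earlier ones. All mutual distances are at most $H=4$, so
\[
2k\log_2(H/h)\le2k(L+3)=n-k .
\]
Proposition~\ref{prop:simplex} with $\delta=3\lambda\rho_l^2$ gives $3\lambda\ge2^{-14}\mu/n$. This contradicts the choice of $\lambda$.
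\end{proof}

\subsection{Number of Evaluations}

\begin{theorem}\label{thm:main}
Let $g$ satisfy (A1) and (A2), let $0<\eps\le1/2$, and set $\Lambda=\log(k/(\mu\eps))$. Given $y_0,D,k,\mu$ and $\eps$, a deterministic algorithm finds $y$ with $\|g(y)-y\|\le\eps D$ using
\[
O\big(k^2\mu^{-1}\Lambda^5+k^2\Lambda^8\big)
\]
evaluations of $g$. A variant uses $O(k^4\mu^{-1}\Lambda^{12})$ evaluations and $O(dk^5\mu^{-1}\Lambda^{15})$ arithmetic operations. Both statements remain true if each evaluation has an arbitrary error of norm at most $(\mu\eps/k)^CD$, where $C$ is a universal constant.
\end{theorem}
\begin{proof}
Normalize $g$ by Proposition~\ref{prop:normal}. The projection does not increase evaluation errors. Run Algorithm~1 with accuracy $\eps^2/16$ and $\lambda=2^{-17}\mu/n$. Then $L=O(\Lambda)$, $\lambda^{-1}=O(k\Lambda/\mu)$ and $\log(1/\eta)=O(\Lambda)$.

By Theorem~\ref{thm:rounds}, the number of probes and the dimension $m$ are both $O(nL^2)=O(k\Lambda^3)$. With method (i) of Proposition~\ref{prop:probe}, each probe costs $O(k\Lambda^5+k\mu^{-1}\Lambda^2)$ evaluations. With method (ii) it costs $O(k^3\mu^{-1}\Lambda^9)$ evaluations, and $O(dk\Lambda^3)$ times as many operations. Finally, $\lambda\eta^2/2000\ge(\mu\eps/k)^C$ for a universal $C$.
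\end{proof}

Restarting gives the nonlinear counterpart of \eqref{eq:linear}.

\begin{corollary}\label{cor:linear}
Let $g$ be a $(1-\kappa)$-contraction satisfying (A2), with $k$, $\mu$ and $\kappa\le1/2$ known. Set $\Lambda=\log(k/(\mu\kappa))$. For every $\eps\in(0,1)$, a point with $\|y-x^*\|\le\eps\|y_0-x^*\|$ is found using
\[
O\big(k^2\mu^{-1}\Lambda^7(\Lambda+\log(1/\eps))\big)
\]
exact evaluations of $g$.
\end{corollary}
\begin{proof}
We have $\|y-x^*\|\le\|r(y)\|/\kappa$ for all $y$. Start with the distance bound $D=\|r(y_0)\|/\kappa$, which is at most $2\|y_0-x^*\|/\kappa$. A run of Theorem~\ref{thm:main} with accuracy $\kappa e^{-\Lambda}$ costs $O(k^2\mu^{-1}\Lambda^8)$ evaluations and multiplies the distance bound by $e^{-\Lambda}$. Hence $O(1+\log(1/\eps)/\Lambda)$ runs suffice.
\end{proof}

The numbers $k$ and $\mu$ enter Algorithm~1 only through $\lambda$. If they are unknown and evaluations are exact, we can interleave the runs with $\lambda=2^{-j}$, $j\ge2$, giving run $j$ a share of the evaluations proportional to $j^{-2}$. The first output is correct. The bound of Theorem~\ref{thm:main} then holds for every valid pair $(k,\mu)$, with an extra factor $O(\Lambda^2)$.

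\subsection{Lower Bound}

With exact evaluations, the successive queries of our algorithm satisfy
\begin{equation}\label{eq:span}
y_N\in y_0+\operatorname{span}\{r(y_0),\dots,r(y_{N-1})\}.
\end{equation}
A standard polynomial argument, given in Appendix~\ref{app:lower}, limits all such methods.

\begin{proposition}\label{prop:lower}
Fix $k\ge1$ and $\mu\le1/2$. For every sufficiently small $\eps$, there is an affine map satisfying (A1) and (A2) on which every sequence \eqref{eq:span} needs $N\ge\frac{k}{16\mu}\log(1/\eps)$ to reach $\|r(y_N)\|\le\eps D$.
\end{proposition}
The dependence on $\mu$ in Theorem~\ref{thm:main} is therefore optimal for these methods, up to logarithms. We do not know whether the second factor $k$ is needed.

\section{Connections with Other Methods}\label{sec:links}

\subsection{Anderson Acceleration and Krylov Methods}

The Type-I members of GNA \cite{scieur} make a \emph{combination} of past residuals orthogonal to the differences of past points. A probe imposes this condition, up to $\eta$, on the \emph{true} residual. For affine maps, the first case of step (c) is a form of shift-and-invert iteration for the slow modes that are missing from $V$.

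The closest algorithmic ancestor is the recursive projection method of Shroff and Keller \cite{shroff}. It applies Newton's method on an estimated slow subspace and the fixed-point iteration on its complement. Its analysis is local, for smooth maps, and relies on an approximately invariant subspace of the Jacobian. Under (A2), no such subspace need exist globally.

\subsection{Comparison with Previous Work}

For nonlinear maps, Anderson acceleration is known to match the fixed-point iteration locally when its coefficients are bounded \cite{toth}. It improves on it by a factor that is observed during the run \cite{evans}. Regularized extrapolation is asymptotically optimal \cite{rna}, and safeguarded variants converge globally on nonexpansive maps \cite{zhang}. These results give no global rate in terms of the number of slow modes. Recent worst-case bounds cover adaptive extrapolation \cite{jia} and access to higher derivatives \cite{jang}. They concern classes without assumption (A2).

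In minimization, \cite{liu,doikov} exploit a few \emph{large} Hessian eigenvalues, for quadratics or under Lipschitz continuity of the Hessian. Slow modes lie at the other end of the spectrum, and our maps need not be gradient steps.

Several of our tools are known. Cutting planes were applied to fixed points in \cite{stw,hks}, and combined with gradient steps in \cite{bubeck}. Nesting them with a first-order method, for a known splitting of the variables, appears in \cite{gladin}. Method (i) follows the centroid analysis of linear classifiers \cite{gilad}. The first step of Appendix~\ref{app:simplex} is Minty's monotonicity argument \cite{minty}.

Finally, nonexpansiveness cannot be replaced by Lipschitz continuity. Every map on $\mathbb R^k$ satisfies (A2), yet finding approximate fixed points of Lipschitz self-maps of a cube requires a number of evaluations exponential in $k$ \cite{hpv}.

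\begin{thebibliography}{99}\small
\bibitem{anderson} D.~G. Anderson. Iterative procedures for nonlinear integral equations. \emph{J. ACM} 12, 1965.
\bibitem{axelsson} O.~Axelsson and G.~Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. \emph{Numer. Math.} 48, 1986.
\bibitem{bubeck} S.~Bubeck and Y.~T. Lee. Black-box optimization with a politician. arXiv:1602.04847, 2016.
\bibitem{campbell} S.~L. Campbell, I.~C.~F. Ipsen, C.~T. Kelley and C.~D. Meyer. GMRES and the minimal polynomial. \emph{BIT} 36, 1996.
\bibitem{doikov} N.~Doikov, S.~U. Stich and M.~Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. arXiv:2402.04843, 2024.
\bibitem{evans} C.~Evans, S.~Pollock, L.~G. Rebholz and M.~Xiao. A proof that Anderson acceleration improves the convergence rate in linearly converging fixed-point methods (but not in those converging quadratically). \emph{SIAM J. Numer. Anal.} 58, 2020.
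\bibitem{gilad} R.~Gilad-Bachrach, A.~Navot and N.~Tishby. Bayes and Tukey meet at the center point. \emph{COLT}, 2004.
\bibitem{gladin} E.~Gladin, M.~Alkousa and A.~Gasnikov. On solving convex min-min problems with smoothness and strong convexity in one variable group and small dimension of the other (in Russian). arXiv:2102.00584, 2021.
\bibitem{gls} M.~Gr\"otschel, L.~Lov\'asz and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{hpv} M.~D. Hirsch, C.~H. Papadimitriou and S.~A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. \emph{J. Complexity} 5, 1989.
\bibitem{hks} Z.~Huang, L.~Khachiyan and K.~Sikorski. Approximating fixed points of weakly contracting mappings. \emph{J. Complexity} 15, 1999.
\bibitem{jang} U.~Jang and E.~K. Ryu. Higher-order derivatives do not accelerate the computation of fixed points. arXiv:2607.05947, 2026.
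\bibitem{jia} Z.~Jia, Y.~Shehu and Y.~Yao. Anderson acceleration of the proximal point method: the exact adaptive minimax, a spectral phase transition, and optimal safeguarding. arXiv:2607.24643, 2026.
\bibitem{lieder} F.~Lieder. On the convergence rate of the Halpern-iteration. \emph{Optim. Lett.} 15, 2021.
\bibitem{liu} Y.~Liu, H.~Zhao, Y.~Xu, P.~Yue and C.~Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.
\bibitem{lv} L.~Lov\'asz and S.~Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Struct. Algorithms} 30, 2007.
\bibitem{minty} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.} 29, 1962.
\bibitem{parkryu} J.~Park and E.~K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. \emph{ICML}, 2022.
\bibitem{scieur} D.~Scieur. Generalized framework for nonlinear acceleration. arXiv:1903.08764, 2019.
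\bibitem{rna} D.~Scieur, A.~d'Aspremont and F.~Bach. Regularized nonlinear acceleration. \emph{NIPS}, 2016.
\bibitem{shroff} G.~M. Shroff and H.~B. Keller. Stabilization of unstable procedures: the recursive projection method. \emph{SIAM J. Numer. Anal.} 30, 1993.
\bibitem{sidak} Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 1967.
\bibitem{stw} K.~Sikorski, C.~W. Tsay and H.~Wo\'zniakowski. An ellipsoid algorithm for the computation of fixed points. \emph{J. Complexity} 9, 1993.
\bibitem{toth} A.~Toth and C.~T. Kelley. Convergence analysis for Anderson acceleration. \emph{SIAM J. Numer. Anal.} 53, 2015.
\bibitem{zhang} J.~Zhang, B.~O'Donoghue and S.~Boyd. Globally convergent type-I Anderson acceleration for nonsmooth fixed-point iterations. \emph{SIAM J. Optim.} 30, 2020.
\end{thebibliography}

\appendix
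\section{Missing Proofs}\label{sec:proofs}

\subsection{Proof of Proposition \ref{prop:normal}}\label{app:normal}

The map $\tilde g=\Pi\circ g$ is nonexpansive and fixes $x^*$. It is the average of $g$ and the nonexpansive map $(2\Pi-I)\circ g$. Hence its Jacobian $\tilde G$ satisfies, almost everywhere and for all $v$,
\[
\ip{v}{(I-\tilde G(x))v}\ge\tfrac12\ip{v}{(I-G(x))v}.
\]
This gives (A2) with $\mu/2$.

Now let $e=\|\tilde g(x)-x\|\le\eps^2/16$. The projection inequality, (A1) and $\|\tilde g(x)-x^*\|\le2$ give
\[
\|g(x)-\tilde g(x)\|^2\le\|x-x^*\|^2-\|\tilde g(x)-x^*\|^2\le e(4+e)\le5e .
\]
Thus $\|r(x)\|\le e+\sqrt{5e}\le\eps$. \qed

\subsection{Proof of Proposition \ref{prop:probe}}\label{app:probe}

Write $E(x)=r(x)-\lambda(Qx-b)$, and let $\nu=\lambda\eta^2/2000$ be the error level.

\textbf{Method (i).} We use three standard facts.
\begin{itemize}
\item A half-space whose boundary contains the centroid of a log-concave probability density has measure between $1/e$ and $1-1/e$ \cite{lv}.
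\item The centered Gaussian measure of an intersection of symmetric slabs is at least the product of their measures \cite{sidak}.
\item Translating a symmetric set by $u$ multiplies its $N(0,\sigma^2I)$ measure by at least $e^{-\|u\|^2/(2\sigma^2)}$. This follows by averaging the densities at $u+w$ and $u-w$.
\end{itemize}

The continuous map $x\mapsto(I+\lambda Q)^{-1}(g(x)+\lambda b)$ takes its values in the ball of radius $2$. By Brouwer's theorem, $E$ has a zero $x^\circ$ in that ball. Since $r(x)-r(x^\circ)=E(x)+\lambda Q(x-x^\circ)$, inequality \eqref{eq:mono} gives
\[
\ip{E(x)}{x^\circ-x}\ge\tfrac12\|r(x)-r(x^\circ)\|^2+\lambda\|Q(x-x^\circ)\|^2
\ge\tfrac14\|E(x)\|^2+\tfrac\lambda2\|Q(x-x^\circ)\|^2 .
\]
Let $f_x$ be the measured value of $E(x)$. If $\|f_x\|\le\eta/2$, then $x$ is a probe and we return it. All queries below satisfy $\|(I-Q)x\|\le3$, so
\[
\nu\|x-x^\circ\|\le5\nu+\nu^2/\lambda+\tfrac\lambda4\|Q(x-x^\circ)\|^2 .
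\]
When $\|f_x\|>\eta/2$, we have $\|E(x)\|\ge0.99\|f_x\|$ and $5\nu+\nu^2/\lambda\le0.01\|f_x\|^2$. Therefore $z=x^\circ$ satisfies
\begin{equation}\label{eq:compat}
\ip{f_x}{z-x}\ge\tfrac18\|f_x\|^2+\tfrac\lambda4\|Q(z-x)\|^2 .
\end{equation}
Let $\mathcal C$ be the set of $z$ with $\|z\|\le2$ that satisfy \eqref{eq:compat} for all queries made so far. It is compact and convex, and it contains $x^\circ$.

We proceed in phases $j=0,1,\dots$. Phase $j$ starts with $\operatorname{diam}(Q\mathcal C)\le\Delta=4\cdot2^{-j}$. Set
\[
\gamma=\Delta\sqrt\lambda/12,\qquad\sigma=\gamma/4,\qquad
N=\big\lceil3\big(m\log(6/\gamma)+1152/\lambda\big)\big\rceil .
\]
Let $c$ be the point of least norm in $\mathcal C$. Let $\pi$ be the product of the uniform law on the ball of radius $3$ in $V$ and the law $N(Qc,\sigma^2I)$ on $V^\perp$. Starting from $K=\mathbb R^d$, repeat the following step $N$ times: query the centroid $x$ of $\pi$ restricted to $K$, then intersect $K$ with $\{z:\ip{f_x}{z-x}\ge0\}$. If no probe is returned, then $\pi(K)\le(1-1/e)^N$ at the end.

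We claim that in this case no $\bar z\in\mathcal C$ satisfies
\begin{equation}\label{eq:margin}
\ip{f_x}{\bar z-x}\ge\gamma\|f_x\|\quad\text{for all queries $x$ of the phase.}
\end{equation}
Otherwise $K$ contains every $\bar z+v+w$ with $v\in V$, $\|v\|\le\gamma/2$, and $w\in V^\perp$ such that $|\ip{f_x}{w}|\le\gamma\|f_x\|/2$ for these $N$ queries. Each of these slabs has $N(0,\sigma^2I)$ measure at least $0.95$, and $\|Q\bar z-Qc\|\le\Delta$. The last two facts above then give
\[
\pi(K)\ge(\gamma/6)^m\,e^{-1152/\lambda}\,0.95^N>(1-1/e)^N ,
\]
which proves the claim.

Suppose that $z,z'\in\mathcal C$ satisfy $\|Q(z-z')\|\ge\Delta/2$ at the end of the phase. Averaging \eqref{eq:compat} shows that their midpoint $\bar z$ satisfies
\[
\ip{f_x}{\bar z-x}\ge\tfrac18\|f_x\|^2+\tfrac1{64}\lambda\Delta^2\ge\gamma\|f_x\| .
\]
This contradicts the claim, so the next phase can start with $\Delta/2$.

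In the first phase with $\gamma\le\eta/16$, a probe must be returned. Otherwise \eqref{eq:compat} and $\|f_x\|>\eta/2$ would show that $x^\circ$ satisfies \eqref{eq:margin}. There are thus $O(\log(1/\eta))$ phases, each with $\gamma\ge\eta/32$, which proves (i).

With exact evaluations, $\mathcal C$, $\pi$ and $K$ are invariant under reflection through the span of $V$, $b$ and the past queries and residuals. Hence $c$ and the centroids lie in that span, which gives \eqref{eq:span}.

\textbf{Method (ii).} For $v\in V$, the map
\[
w\mapsto\frac{Qg(v+w)+\lambda b}{1+\lambda}
\]
is a contraction of $V^\perp$ with factor $1/(1+\lambda)$. Its fixed point $w(v)$ has norm at most $2$. Set $\Phi(v)=(I-Q)g(v+w(v))$, so that $E(v+w(v))=\Phi(v)-v$. Nonexpansiveness of $g$ reads
\[
\|\Phi(v)-\Phi(v')\|^2+(1+\lambda)^2\|w(v)-w(v')\|^2\le\|v-v'\|^2+\|w(v)-w(v')\|^2 .
\]
Hence $\Phi$ is nonexpansive, and it has a fixed point $v^\circ$ in the unit ball of $V$.

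Let $\zeta=\eta^2/1000$ and $\|v\|\le2$. After $j$ inexact iterations from $w=0$, the distance to $w(v)$ is at most $2(1+\lambda)^{-j}+\nu/\lambda$. So $O(\lambda^{-1}\log(1/\eta))$ evaluations give $w\in V^\perp$ and $s\in V$ with
\[
\|w-w(v)\|\le\zeta,\qquad\|s-(\Phi(v)-v)\|\le2\zeta .
\]
If $\|s\|\le\eta/2$, then $\|E(v+w)\|\le\eta/2+5\zeta\le\eta$, because $E$ is $3$-Lipschitz. Otherwise, \eqref{eq:mono} applied to $\Phi$ gives
\[
\ip{s}{v^\circ-v}\ge\tfrac12\big(\tfrac34\|s\|\big)^2-6\zeta\ge\tfrac14\|s\|^2 .
\]
The half-space $\{v':\ip{s}{v'-v}\ge0\}$ then contains the ball of radius $\eta/8$ around $v^\circ$.

Run the ellipsoid method in $V$ with these cuts, starting from the ball of radius $2$. At a center $v$ outside that ball, cut with $s=-v$, which also keeps the small ball. Each cut multiplies the volume by at most $e^{-1/(2m+2)}$ and takes $O(m^2)$ operations \cite{gls}. A probe is therefore found after at most $2m(m+1)\log(16/\eta)$ cuts. Each product with $Q$ takes $O(d(m+1))$ operations, which proves (ii). \qed

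\subsection{Proof of Proposition \ref{prop:simplex}}\label{app:simplex}

Let $S$ be the convex hull of the $x_i$. For $y\in S$, inequality \eqref{eq:mono} gives $\ip{r(y)}{y-x_i}\le\ip{r(x_i)}{y-x_i}\le\delta$. Taking convex combinations over $i$,
\begin{equation}\label{eq:minty}
\ip{r(y)}{y-z}\le\delta\qquad\text{for all }y,z\in S .
\end{equation}
Let $Z=[x_1-x_0,\dots,x_n-x_0]$, let $\xi$ be uniform on $[-1,1]^n$, and set
\[
y=x_0+\frac{Z(2\cdot\mathbf 1+\xi)}{4n},\qquad
z=y+\frac{Z\xi}{4n},\qquad
B=Z\operatorname{diag}\Big(\sqrt{1-\xi_i^2}\Big).
\]
The coefficients of $y-x_0$ and $z-x_0$ on the columns of $Z$ lie in $[0,1/n]$, so $y,z\in S$.

By nonexpansiveness and (A2), for almost every $x$ the symmetric part of $I-G(x)$ dominates $\mu(I-P_x)$, where $P_x$ is an orthogonal projector of rank at most $k$. For such $x$ and every matrix $M$ with $d$ rows,
\begin{equation}\label{eq:trace}
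\operatorname{Trace}\big(M^T(I-G(x))M\big)\ge\mu\sum_{j>k}\sigma_j(M)^2 .
\end{equation}
Assume first that $g$ is $C^1$, so that \eqref{eq:trace} holds everywhere. Integration by parts gives $\E[\xi_i\varphi(\xi)]=\frac12\E[(1-\xi_i^2)\partial_i\varphi(\xi)]$ for any $C^1$ function $\varphi$. Hence
\begin{equation}\label{eq:flux}
\E\ip{r(y)}{y-z}=\frac{\E\operatorname{Trace}\big(B^T(I-G(y))B\big)}{32n^2}
\ge\frac{\mu}{32n^2}\,\E\sum_{j>k}\sigma_j(B)^2 .
\end{equation}
In general, convolve $g$ with a smooth, compactly supported probability density. Inequality \eqref{eq:trace} is affine in $G$, so it holds everywhere for the smoothed map. The smoothed maps converge uniformly to $g$ as the support shrinks. Thus the inequality between the two ends of \eqref{eq:flux} holds for $g$.

It remains to bound the singular values. The assumptions on distances give
\[
\prod_{j\le n}\sigma_j(B)^2=\det(Z^TZ)\prod_i(1-\xi_i^2)\ge h^{2n}\prod_i(1-\xi_i^2),
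\qquad
\prod_{j\le k}\sigma_j(B)^2\le\Big(\frac{nH^2}{k}\Big)^k .
\]
By the inequality of arithmetic and geometric means,
\[
\sum_{j>k}\sigma_j(B)^2\ge(n-k)\,h^2\Big(\frac hH\Big)^{\frac{2k}{n-k}}\Big(\frac kn\Big)^{\frac k{n-k}}\prod_i(1-\xi_i^2)^{\frac1{n-k}} .
\]
The power of $h/H$ is at least $1/2$ by assumption. The power of $k/n$ is at least $1/2$, because $u\le2^{u-1}$ for $u=n/k\ge2$. Since $\E\log(1-\xi_i^2)=2\log2-2$ and $n/(n-k)\le2$, Jensen's inequality bounds the mean of the last product below by $e^{4\log2-4}>1/4$. With $n-k\ge n/2$, we obtain
\[
\E\sum_{j>k}\sigma_j(B)^2\ge nh^2/32 .
\]
Combining this with \eqref{eq:minty} and \eqref{eq:flux} gives $\delta\ge\mu h^2/(1024n)$. \qed

\subsection{Proof of Proposition \ref{prop:round}}\label{app:round}

All probes and $x^*$ have norm at most $2$, and $p_{t,l}-b_{t,l}$ is orthogonal to $V_t$. So \eqref{eq:probe} gives, for every $z$ with $\|z\|\le2$,
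\begin{equation}\label{eq:replace}
\big|\ip{r(x_{t,l})}{z-x_{t,l}}-\lambda\ip{p_{t,l}-b_{t,l}}{z-p_{t,l}}\big|\le4\eta=\lambda\eps^2/8 .
\end{equation}
For $l\ge1$ the right side is at most $\lambda\rho_l^2/32$. Using $\ip{b-p}{p}\le\|b\|^2/4$, we deduce
\begin{equation}\label{eq:past}
\ip{r(x_{t,l})}{z-x_{t,l}}\le\tfrac9{32}\lambda\rho_l^2
\qquad\text{for }l\ge1,\ z\in V_t,\ \|z\|\le2 .
\end{equation}
This proves the required inequality for $s<t$, at every level. The case $s=t$ is trivial.

Now fix $t$. For $1\le l\le L+1$, define the increasing sets
\[
\mathcal Z_l=\{x^*\}\cup\{x_{s,j}:t<s\le T,\ 1\le j\le\min(l,L)\}.
\]
We say that level $l$ is \emph{reached} if $\ip{b_{t,l}}{z}\ge\rho_l^2$ for some $z\in\mathcal Z_l$.

\emph{Level $1$ is reached.} Let $p=p_{t,0}$. The algorithm did not return, so $\|p\|>3\eps$ and $b_{t,1}=\rho_1p/\|p\|$. By \eqref{eq:mono} we have $\ip{r(x_{t,0})}{x^*-x_{t,0}}\ge0$. Then \eqref{eq:replace} gives
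\[
\ip{p}{x^*}\ge\|p\|^2-\eps^2/8\ge2\eps\|p\|=\rho_1\|p\| .
\]

\emph{Level $L+1$ is not reached.} Indeed, $\|b_{t,L+1}\|\le\rho_{L+1}$ and $\|z\|\le2<\rho_{L+1}$ for all $z\in\mathcal Z_{L+1}$.

Hence there is an $l\in\{1,\dots,L\}$ such that level $l$ is reached and level $l+1$ is not. Write $x,p,b,\rho$ for $x_{t,l},p_{t,l},b_{t,l},\rho_l$. Since level $l$ is reached, $b\ne0$, so $\|b\|=\rho$.

\emph{The probe is far from $V_t$.} Suppose that $\|p\|<\rho/4$. Take $z\in\mathcal Z_l$ with $\ip bz\ge\rho^2$. Either $z=x^*$, or $z=x_{s,j}$ with $s>t$ and $j\le l$, in which case $x\in V_s$. In both cases, \eqref{eq:mono} and \eqref{eq:past} give
\[
\ip{r(x)}{z-x}\ge\ip{r(z)}{z-x}\ge-\tfrac9{32}\lambda\rho^2 .
\]
By \eqref{eq:replace}, $\ip{p-b}{z-p}\ge-\frac5{16}\rho^2$. Therefore
\[
\ip pz\ge\ip bz+\|p\|^2-\rho\|p\|-\tfrac5{16}\rho^2
\ge\big(1-\tfrac3{16}-\tfrac5{16}\big)\rho^2=\tfrac12\rho^2>2\rho\|p\| .
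\]
So $p\ne0$, and $b_{t,l+1}=2\rho\,p/\|p\|$ satisfies $\ip{b_{t,l+1}}{z}\ge4\rho^2=\rho_{l+1}^2$. Level $l+1$ is then reached, a contradiction. We conclude that $\operatorname{dist}(x,V_t)=\|p\|\ge\rho/4$.

\emph{The probe is controlled against later probes.} Since $\|p\|\ge\rho/4$, step (c) uses $a=p-b$. Level $l+1$ is not reached, so $\ip az\le2\rho\|a\|$ for all $z\in\mathcal Z_{l+1}$. This also holds if $a=0$. For these $z$,
\[
\ip{a}{z-p}=\ip az-\|a\|^2-\ip ab\le3\rho\|a\|-\|a\|^2\le\tfrac94\rho^2 .
\]
By \eqref{eq:replace}, $\ip{r(x)}{z-x}\le3\lambda\rho^2$. This applies to $z=x_{s,l}$ for every $t<s\le T$. \qed

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Set $\kappa=4^{k+1}\eps$. Take $\eps$ so small that
\[
\kappa\le\min(\mu,1/k),\qquad\log(1/\kappa)\ge\tfrac12\log(1/\eps),\qquad
\kappa^{-1/2}\ge\tfrac k{16\mu}\log(1/\eps).
\]
Let $J$ be the nilpotent shift $e_i\mapsto e_{i+1}$ in dimension $\lceil\kappa^{-1/2}\rceil+1$. Define $g(x)=Gx+r_0$ and $y_0=0$, where
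\[
G=\operatorname{diag}\big((1-\mu)J,\ 1-\kappa,\ 1-2\kappa,\dots,1-k\kappa\big),\qquad r_0=(e_1,1,\dots,1).
\]
Then (A2) holds, and (A1) holds with $D=\sqrt{k+1}/\kappa$. In particular $\eps D\le2^{-k-1}$.

Under \eqref{eq:span}, $r(y_N)=p(G)r_0$ for a polynomial $p(u)=\sum_{i\le N}c_iu^i$ with $p(1)=1$. Suppose that $\|r(y_N)\|\le\eps D$. We may assume $N<\kappa^{-1/2}$, since otherwise there is nothing to prove. Then
\[
\Big(\sum_ic_i^2(1-\mu)^{2i}\Big)^{1/2}\le2^{-k-1},\qquad|p(1-j\kappa)|\le2^{-k-1}\quad(1\le j\le k).
\]
The $k$-th finite difference of $p$ at the nodes $1,1-\kappa,\dots,1-k\kappa$ therefore has absolute value at least $1/2$. By the mean value theorem and the Cauchy--Schwarz inequality,
\[
\tfrac12\le\kappa^k\max_{[0,1]}|p^{(k)}|\le(\kappa N)^k\sqrt N\,(1-\mu)^{-N}2^{-k-1}\le\tfrac12\kappa^{k/4}e^{2\mu N}.
\]
Hence $N\ge\frac k{8\mu}\log(1/\kappa)\ge\frac k{16\mu}\log(1/\eps)$. \qed

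\end{document}
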